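# Sharp parameter counts for matrix recovery from matrix-vector products

Claude

*Autonomous unpublished manuscript*

**Abstract.** What does the number of parameters in a matrix structure say about the number of matrix-vector products needed to recover it? We answer this for exact recovery with probability 1, using products with the matrix and its transpose. For $1\le q\le N$, there is a $p$-dimensional linear family of $N\times N$ matrices with query complexity $q$ if and only if $q(q+1)/2\le p\le qN$. For semialgebraic families, the condition is $q(q-1)/2\le p\le qN$. The symmetric and orthogonal matrices, the two hard examples of Halikias and Townsend, are therefore extremal. We also find the exact worst-case trade-off between products with the matrix and with its transpose. Finally, if the parameter count is at most $r$ on every block, where $2\le r\le N$, then the worst-case query complexity is $\Theta(r\log N/\log r)$. For $r=N^\gamma$, with $0<\gamma<1$ fixed and $1/\gamma$ not an integer, it is $(2\lceil 1/\gamma\rceil+o(1))r$.

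## 1. Introduction

Let $A$ be an unknown member of a known family $\mathcal A\subset\mathbb R^{N\times N}$, accessible through the queries $x\mapsto Ax$ and $y\mapsto A^\top y$. If $\mathcal A$ has $p$ parameters, how many queries can it take to find $A$?

**Definition 1.1.** An algorithm chooses each query, and finally its output, as a Borel function of a random seed and the earlier responses. It *recovers* $\mathcal A$ if, for each fixed $A\in\mathcal A$, it outputs $A$ with probability 1. The *query complexity* $\mathrm{QC}(\mathcal A)$ is the least $q$ such that some algorithm with at most $q$ queries recovers $\mathcal A$.

This is the sense in which the randomized algorithms of Halikias and Townsend [9] are exact. Randomness is essential for nonlinear families, since a deterministic algorithm needs $N$ queries to distinguish zero from every rank-one matrix. We work in exact arithmetic and count only queries.

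We consider two kinds of families. A *linear* family is a subspace of $\mathbb R^{N\times N}$. A *semialgebraic* family is a finite union of sets, each defined by finitely many polynomial equations and inequalities. The second kind includes low-rank, orthogonal, Toeplitz-like, and hierarchical matrices, and it is closed under sums, products, and inverses. In both cases $p$ denotes the dimension. A family whose entries are rational functions of $p$ real parameters has dimension at most $p$.

Halikias and Townsend prove the parameter count $\mathrm{QC}\ge p/N$ for linear families [9, Lem. 2.2]. They also show that symmetric and orthogonal matrices need all $N$ queries, about twice what their dimensions suggest [9, Lems. 2.4 and 2.5]. We determine how far these results can be improved.

First, the two examples cannot be improved at all. We show that

$$
\frac pN\le \mathrm{QC}(\mathcal A)\le
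\begin{cases}
\tfrac12\big(\sqrt{8p+1}-1\big), & \mathcal A\text{ linear},\\[3pt]
\tfrac12\big(\sqrt{8p+1}+1\big), & \mathcal A\text{ semialgebraic},
\end{cases}
$$

and that every integer between $1$ and $N$ allowed by these inequalities occurs (Theorem 3.3). Symmetric matrices attain the first upper bound and orthogonal matrices attain the second. In particular, every semialgebraic family of smaller dimension than the orthogonal group can be recovered with fewer than $N$ queries. The proof also gives a worst-case answer to a question that closes [9], namely when the transpose is needed (see Table 1).

| Queries allowed | Linear families | Semialgebraic families |
|---|---|---|
| $q$ in total, adaptive | $(q+1)(q+2)/2$ | $q(q+1)/2$ |
| $q$ in total, nonadaptive | $(q+1)(q+2)/2$ | $\lfloor (q+2)^2/4\rfloor-1$ |
| $m$ with $A$ and $n$ with $A^\top$ | $(m+1)(n+1)$ | $(m+1)(n+1)-1$ |

*Table 1. The smallest dimension of a family of $N\times N$ matrices that cannot be recovered with the given queries. Here $q,m,n<N$.*

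Second, one can strengthen the parameter count by applying it to every block, in every pair of bases. We find how much the strengthened count $r$ can still miss. The worst-case factor is $\Theta(\log N/\log r)$ for $2\le r\le N$. It tends to $2\lceil1/\gamma\rceil$ when $r=N^\gamma$, $0<\gamma<1$, and $1/\gamma$ is not an integer (Theorem 4.7).

There are several existing results on general families. The closest is due to Amsel et al. [1], who study the harder problem of approximating an arbitrary matrix from a family. For a linear family they use $\tilde O(\sqrt{p\log(1/\alpha)})$ queries to obtain a constant-factor approximation with additive error $\alpha\|A\|_F$, and they note that the order $\sqrt p$ is necessary. Their algorithm rests on a dichotomy: either products with $A$ discard many candidates, or they can be simulated by products with $A^\top$. Our Lemma 3.2 is a geometric dichotomy in the same spirit, with no loss in the constants.

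Musco and Ramesh [11] determine the query complexity of every fixed sparsity pattern within a factor of two (see Section 4.1). Otto [13] shows that generic inputs are as good as any others for a linear family. For scalar linear measurements, $p+1$ generic ones identify a point on a $p$-dimensional variety [6]. Further limitations of algorithms without the transpose are given in [8].

Section 2 contains the lower bounds, and Section 3 gives recovery algorithms that match them. Section 4 treats the blockwise parameter count.

## 2. Lower bounds for linear and nonlinear families

For a linear family $\mathcal L$ and input matrices $X\in\mathbb R^{N\times m}$ and $Y\in\mathbb R^{N\times n}$, write

$$
\mathcal L_{X,Y}=\{B\in\mathcal L:\ BX=0,\ B^\top Y=0\}.
$$

Smaller or rectangular matrices are padded with zeros to size $N\times N$, which does not change the query complexity. "Gaussian" means having independent standard normal entries. We set $\dim\emptyset=-\infty$ and write $T_AM$ for the tangent space of a manifold $M$ at $A$.

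We use the Tarski–Seidenberg theorem and the following standard facts [2, Ch. 2], [5, Chs. 3, 4, 7].

- **(S1)** A semialgebraic set is a finite disjoint union of *Nash manifolds*, that is, semialgebraic analytic submanifolds. Its dimension is the largest of their dimensions, and it has finitely many isolated points.
- **(S2)** For a semialgebraic map with domain $S$ and an integer $e\ge0$, the points whose fibers have dimension $e$ form a semialgebraic set of dimension at most $\dim S-e$.
- **(S3)** If a semialgebraic subset of a Nash manifold $M$ has empty interior in $M$, then its closure has dimension less than $\dim M$. The boundary of a semialgebraic subset of $\mathbb R^N$ has measure zero.

### 2.1. The parameter count

An adaptive algorithm cannot succeed while some tangent direction is invisible to its queries.

**Lemma 2.1.** *Let $M\subset\mathbb R^{N\times N}$ be a nonempty analytic submanifold, and consider an algorithm with a bounded number of queries. Suppose that, for every $A\in M$ and every seed, the inputs $X,Y$ it uses satisfy $(T_AM)_{X,Y}\ne\{0\}$. If $A$ is drawn from a density on $M$, then the algorithm succeeds with probability 0.*

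*Proof.* Fix the seed. Drop the hypothesis on tangent spaces, and let $E$ be the Borel set of $A\in M$ at which the algorithm is correct and its inputs satisfy $(T_AM)_{X,Y}\neq\{0\}$. We show that $E$ is null in $M$, for every $M$ and every deterministic algorithm, by induction on the number of queries. In dimension zero, null means empty.

With no queries, $E$ contains at most one point, and it is empty if $\dim M=0$.

Otherwise, the first query is a fixed linear map $\phi$ of $A$. We may assume that $M$ is connected. By analyticity, $\phi|_M$ has constant rank on an open set $M'$ with null complement. Each nonempty fiber $M_z=M'\cap\phi^{-1}(z)$ is an analytic submanifold with $T_AM_z=T_AM\cap\ker\phi$. On $M_z$, the algorithm continues with one fewer query, and $E\cap M_z$ is the corresponding set for this continuation. Hence $E\cap M_z$ is null in $M_z$. The constant rank theorem and Fubini's theorem show that $E$ is null in $M$. ∎

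**Corollary 2.2.**

*(a) Every semialgebraic family of dimension $p$ has $\mathrm{QC}\ge p/N$.*

*(b) A linear family $\mathcal L$ can be recovered with $m$ queries to $A$ and $n$ queries to $A^\top$ if and only if $\mathcal L_{X,Y}=\{0\}$ for some $X\in\mathbb R^{N\times m}$ and $Y\in\mathbb R^{N\times n}$. Gaussian $X,Y$ then have this property with probability 1. Moreover, $\mathrm{QC}(\mathcal L)$ is the least such $m+n$.*

*Proof.* For (a), apply Lemma 2.1 to a $p$-dimensional Nash manifold in the family. Each query imposes at most $N$ linear conditions on a tangent space.

For (b), the lower bounds follow from Lemma 2.1 with $M=\mathcal L$. Conversely, if $\mathcal L_{X,Y}=\{0\}$, then $A$ is the unique solution of a linear system. Some maximal minor of that system is a nonzero polynomial in $(X,Y)$, so Gaussian inputs work too, as in [13]. ∎

### 2.2. Symmetric matrices, orthogonal matrices, and spheres

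Parts (a) and (b) below are the examples of [9], which we need for adaptive randomized algorithms that use the transpose. The invariance argument for (b) and (c) is standard in matrix-vector lower bounds (see, e.g., [4]).

**Lemma 2.3.**

*(a) The $q\times q$ symmetric matrices have query complexity $q$.*

*(b) The $q\times q$ orthogonal matrices have query complexity $q$.*

*(c) The unit Frobenius sphere in $\mathbb R^{(n+1)\times(m+1)}$ cannot be recovered with $m$ queries to $A$ and $n$ queries to $A^\top$.*

*Proof.* In (a) and (b), reading the columns takes $q$ queries.

(a) After fewer than $q$ queries, some $v\ne0$ is orthogonal to all inputs. Then $vv^\top\in\mathcal L_{X,Y}$, and Corollary 2.2 applies.

(b) Fix the seed and draw $A$ from Haar measure. Note that $A^\top y=z$ is equivalent to $Az=y$. We claim that after $t$ queries, $A$ is known on a subspace $K$ of dimension at most $t$, and that its restriction to $K^\perp$ is conditionally a uniformly random isometry onto $(AK)^\perp$. Indeed, the next query reveals the image or preimage of at most one unit vector under this isometry. By invariance under the stabilizer of that vector, the rest of the isometry remains uniform.

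For $t<q$, the conditional law of $A$ is therefore unchanged by reversing its sign on $K^\perp\ne\{0\}$. Any output is correct with probability at most $1/2$.

(c) Fix the seed and draw $A$ uniformly from the sphere. Let $\mathcal K$ be the space of $(n+1)\times(m+1)$ matrices annihilated by the queries made so far. It contains a nonzero matrix $uv^\top$ with $Y^\top u=0$ and $X^\top v=0$. Conditioning the uniform law on a sphere on a linear map gives the uniform law on a section. By induction, the component of $A$ orthogonal to $\mathcal K$ is known, and the component in $\mathcal K$ is conditionally uniform on a sphere whose radius is almost surely positive. Again, any output is correct with probability at most $1/2$. ∎

## 3. Recovering a family with $p$ parameters

The idea is that an uninformative product with $A$ is useful in another way. If it reveals only $n$ parameters, then $n$ products with $A^\top$ reveal all the rest. We start with linear families, where this is easiest to see.

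### 3.1. Linear families

Write $\mathcal Lx=\{Bx:B\in\mathcal L\}$. The following maximal-rank argument is familiar from the theory of locally linearly dependent operators [3].

**Lemma 3.1.** *If $\mathcal L$ is linear and $n=\max_x\dim\mathcal Lx$, then $n$ queries to $A^\top$ recover $\mathcal L$.*

*Proof.* Let $x_0$ attain the maximum, and let the columns of $Y$ be a basis of $\mathcal Lx_0$. The map $B\mapsto Y^\top Bx$ on $\mathcal L$ has rank $n$ at $x_0$, and hence at all $x$ near $x_0$. Since $\dim\mathcal Lx\le n$, the matrix $Y^\top$ is injective on $\mathcal Lx$ for these $x$. If $B\in\mathcal L$ and $Y^\top B=0$, it follows that $Bx=0$ on an open set. Thus $B=0$. ∎

Set $\mathcal L_0=\mathcal L$. For $j\ge1$, choose $x_j$ to maximize $a_j=\dim\mathcal L_{j-1}x_j$, and let $\mathcal L_j=\{B\in\mathcal L_{j-1}:Bx_j=0\}$. Then $a_j=\dim\mathcal L_{j-1}-\dim\mathcal L_j$. Applying Lemma 3.1 to $\mathcal L_{j-1}$ gives

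$$
\sum_j a_j\le p,\qquad\text{and } j-1\text{ queries to }A\text{ with }a_j\text{ queries to }A^\top\text{ recover }\mathcal L. \tag{3.1}
$$

### 3.2. General families

A nonlinear family presents two more difficulties. The matrix $A$ may be a singular point of the family, and the matrices consistent with the data may form several components. We avoid both by taking tangent spaces in the set of input-output pairs. Write

$$
\mathcal A(x,z)=\{B\in\mathcal A:Bx=z\}.
$$

**Lemma 3.2.** *Let $\mathcal A$ be semialgebraic with $\dim\mathcal A\le p$, and let $n\ge0$ be an integer. There is a rule, depending only on $\mathcal A$, $p$, and $n$, with the following property. For every $A\in\mathcal A$ and almost every $x$, if*

$$
\dim\mathcal A(x,Ax)\ge p-n,
$$

*then the rule produces from $(x,Ax)$ a matrix $B$ and a subspace $U$ such that $\dim U\le n$ and $\mathrm{col}(A-B)\subset U$.*

*Proof.* Consider the set of uninformative pairs

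$$
H=\{(x,z)\in\mathbb R^{2N}:\dim\mathcal A(x,z)\ge p-n\}.
$$

The map $(x,C)\mapsto(x,Cx)$ has domain $\mathbb R^N\times\mathcal A$, of dimension at most $N+p$, and its fiber over $(x,z)$ is a copy of $\mathcal A(x,z)$. By (S2), $H$ is semialgebraic and

$$
\dim H\le N+p-(p-n)=N+n.
$$

Partition $H$ into finitely many semialgebraic $C^1$ submanifolds $H_i$. This partition does not depend on $A$.

Now fix $A\in\mathcal A$. Each set $D_i=\{x:(x,Ax)\in H_i\}$ is semialgebraic, so its boundary has measure zero. Hence almost every $x$ with $(x,Ax)\in H$ lies in the interior of some $D_i$. Near such an $x$, the graph of $A$ lies in $H_i$. The tangent space $T$ of $H_i$ at $(x,Ax)$ therefore contains the whole graph:

$$
\{(v,Av):v\in\mathbb R^N\}\subset T.
$$

The space $T$ is determined by $(x,Ax)$. Let $B$ be any matrix whose graph lies in $T$, and let $U=\{u:(0,u)\in T\}$. Since $T$ projects onto the first factor $\mathbb R^N$, we have $\dim U=\dim T-N\le n$. Subtracting $(v,Bv)$ from $(v,Av)$ shows that $(A-B)v\in U$ for every $v$. ∎

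Once $B$ and $U$ are known, let the columns of $Q$ be a basis of $U$, and let $Y\in\mathbb R^{N\times n}$ be an independent Gaussian matrix. With probability 1, $Y^\top Q$ has full column rank, and

$$
A=B+Q(Y^\top Q)^\dagger\big((A^\top Y)^\top-Y^\top B\big). \tag{3.2}
$$

This is the reconstruction step of the generalized Nyström method [12], applied to $A-B$. When $U=\{0\}$, it reads $A=B$.

**Algorithm 3.1 (recovery of a semialgebraic family).**

*Input:* an integer $q\ge1$, a semialgebraic family $\mathcal A$ with $\dim\mathcal A<q(q+1)/2$, and query access to $A\in\mathcal A$.

For $s=q,q-1,\dots,1$:

1. Draw a Gaussian vector $x$ and query $z=Ax$.
2. If $\dim\mathcal A(x,z)\ge s(s-1)/2$, apply Lemma 3.2 with $p=s(s+1)/2-1$ and $n=s-1$. Make $s-1$ Gaussian queries to $A^\top$ and return (3.2).
3. Otherwise, replace $\mathcal A$ by $\mathcal A(x,z)$.

All inputs are Gaussian, and the only adaptive decision is when to switch to $A^\top$. The sets $H$ that can arise in a given round form a semialgebraic family indexed by the earlier data. One $C^1$ cell decomposition of that family partitions all of them at once [5, Chs. 3 and 7]. Every step can therefore be taken to be a semialgebraic, hence Borel, function of the data.

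**Theorem 3.3.** *Let $p$ and $q$ be integers with $1\le q\le N$.*

*(a) There is a linear family in $\mathbb R^{N\times N}$ with dimension $p$ and query complexity $q$ if and only if $q(q+1)/2\le p\le qN$.*

*(b) There is a semialgebraic family in $\mathbb R^{N\times N}$ with dimension $p$ and query complexity $q$ if and only if $q(q-1)/2\le p\le qN$.*

*Proof.* **Necessity.** Corollary 2.2 gives $p\le qN$ in both cases. If $\mathcal L$ is linear with $\mathrm{QC}(\mathcal L)=q$, then (3.1) gives $a_j\ge q-j+1$. Summing over $1\le j\le q$ yields $p\ge q(q+1)/2$.

For (b), we check that Algorithm 3.1 is correct. At the start of round $s$, the current family contains $A$ and has dimension less than $s(s+1)/2$. This holds initially and is preserved by step 3. The test in step 2 is the hypothesis of Lemma 3.2, because $p-n=s(s-1)/2$ there. It passes at the latest when $s=1$, since $A\in\mathcal A(x,z)$. Each $x$ is independent of the current family, so the output is $A$ with probability 1. The number of queries is $(q-s+1)+(s-1)=q$.

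Thus $p<q(q+1)/2$ implies $\mathrm{QC}\le q$. Using this with $q-1$ in place of $q$ shows that $\mathrm{QC}=q\ge2$ implies $p\ge q(q-1)/2$. For $q=1$, that inequality is trivial.

**Sufficiency.** Let $\mathcal C$ be the $qN$-dimensional space of matrices supported on the first $q$ columns. Every subset of $\mathcal C$ has $\mathrm{QC}\le q$. For (a), take a $p$-dimensional subspace of $\mathcal C$ containing the $q\times q$ symmetric matrices. For (b), take the union of the $q\times q$ orthogonal matrices and a $p$-dimensional subspace of $\mathcal C$. Both families have dimension $p$, and both have $\mathrm{QC}\ge q$ by Lemma 2.3. ∎

### 3.3. Limited access to the transpose

We now give the two kinds of query separate budgets.

**Theorem 3.4.** *Let $0\le m,n<N$, and allow $m$ queries to $A$ and $n$ queries to $A^\top$.*

*(a) Every linear family of dimension less than $(m+1)(n+1)$ can be recovered.*

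*(b) Every semialgebraic family of dimension less than $(m+1)(n+1)-1$ can be recovered.*

*Nonadaptive Gaussian inputs suffice in both cases. Neither threshold can be raised, even for adaptive algorithms.*

*Proof.* (a) In (3.1), some $j\le m+1$ has $a_j\le n$. Now apply Corollary 2.2(b).

(b) We have $\dim\mathcal A\le m(n+1)+n-1$. Draw Gaussian $X$ and $Y$, and process the columns of $X$ one at a time. For each column, apply Lemma 3.2 to the current family and the current bound on its dimension. Either (3.2) recovers $A$, or we pass to the consistent matrices and lower the bound by $n+1$.

If the second case occurs $m$ times, the remaining family has dimension at most $n-1$ and is independent of $Y$. Transpose this family and process the columns of $Y$ in the same way, using Lemma 3.2 with $0$ in place of $n$. Each column either determines $A$ or lowers the bound by one. The bound cannot be lowered $n$ times, because the family is never empty.

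For sharpness in (a), take all $(n+1)\times(m+1)$ matrices. The space $\mathcal L_{X,Y}$ always contains a nonzero matrix $uv^\top$. For sharpness in (b), take the sphere in Lemma 2.3(c). ∎

In the worst case, then, $n$ products with the transpose reduce the number of products with $A$ from about $p$ to about $p/(n+1)$, provided $N$ is large enough.

Call an algorithm *nonadaptive* if its inputs, and its choices between $A$ and $A^\top$, do not depend on the responses. By Corollary 2.2(b), adaptivity never helps for a linear family. It does help for nonlinear ones.

**Corollary 3.5.** *For $q<N$, the smallest dimension of a semialgebraic family that cannot be recovered with $q$ nonadaptive queries is $\lfloor(q+2)^2/4\rfloor-1$.*

*Proof.* This number is the maximum of $(m+1)(n+1)-1$ over $m+n=q$, so Theorem 3.4 covers every smaller dimension. Conversely, take the union of the spheres in Lemma 2.3(c) over all $m+n=q$. We may assume that a nonadaptive algorithm uses exactly $q$ queries. It uses some split $(m,n)$ with positive probability. If it recovered the union, then conditioning its seed on this event would contradict Lemma 2.3(c). ∎

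For large $N$, the worst-case cost is thus $2\sqrt p+O(1)$ without adaptivity and $\sqrt{2p}+O(1)$ with it.

*Remark 3.6.* The algorithms in this section use only $C^1$ cell decomposition, (S2), and the fact that boundaries have measure zero. They therefore work for families definable in any o-minimal structure on the real field [5]. By Wilkie's theorem [14], the entries may also involve exponentials of the parameters.

## 4. Recovering families without dense blocks

When $p\ll N^2$, the hard families above contain a small block with many parameters per row. This suggests counting parameters block by block. For subspaces $U,V\subset\mathbb R^N$, let $U\otimes V$ denote the matrices with columns in $U$ and rows in $V$.

**Definition 4.1.** The *block count* of a linear family is

$$
\rho(\mathcal L)=\max_{1\le t\le N}\ \max_{\dim U=\dim V=t}\frac{\dim\big(\mathcal L\cap(U\otimes V)\big)}{t}.
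$$

For a semialgebraic family, set $\rho(\mathcal A)=\max_M\min_{A\in M}\rho(T_AM)$, where $M$ ranges over the nonempty Nash manifolds in $\mathcal A$.

The two definitions agree for linear families. A query imposes at most $t$ linear conditions on $U\otimes V$, so Lemma 2.1 gives

$$
p/N\le\rho(\mathcal A)\le\mathrm{QC}(\mathcal A).
$$

### 4.1. Existing approaches

For a fixed sparsity pattern, Musco and Ramesh [11, Lems. 7 and 8] show that the query complexity lies between the degeneracy of the pattern and twice the degeneracy. Their lower bound is a parameter count on a submatrix, so $\mathrm{QC}\le2\rho$ for these families. We show that no constant factor works for general families, and we find the factor that does.

### 4.2. An upper bound for linear families

We need a counting lemma in the spirit of Macaulay's theorem on the growth of sets of monomials [10]. Let $e_j$ denote the $j$th canonical unit vector.

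**Lemma 4.2.** *Let $a,d\ge1$ be integers. Suppose that $S\subset\mathbb Z_{\ge0}^m$ has fewer than $\binom{a+d}{d}$ elements, each with at least $z$ zero coordinates. Then $S^+=\{\alpha+e_j:\alpha\in S,\ \alpha_j=0\}$ satisfies*

$$
d\,|S^+|\ge(z-a+1)|S|.
$$

*Proof.* Call a pair $(P,P')$ of nonempty finite subsets of $\mathbb Z^m$ *$(a,d)$-dense* if each $\alpha\in P$ has at least $a$ neighbors $\alpha+e_j$ in $P'$, and each $\beta\in P'$ has at least $d+1$ neighbors $\beta-e_j$ in $P$. We claim that then $|P|\ge\binom{a+d}d$.

This is clear if $d=0$ or $a=1$. Otherwise, choose a coordinate that is not constant on $P\cup P'$. On the slice where this coordinate is largest, elements of $P$ keep all their neighbors and elements of $P'$ lose at most one. That slice is $(a,d-1)$-dense. Similarly, the slice where the coordinate is smallest is $(a-1,d)$-dense. Each slice meets both $P$ and $P'$, because each of its elements keeps a neighbor. The slices are disjoint, so the claim follows by induction and Pascal's rule.

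Now form the bipartite graph joining $\alpha\in S$ to $\alpha+e_j\in S^+$ whenever $\alpha_j=0$. It has at least $z|S|$ edges. Repeatedly delete vertices of $S$ with degree at most $a-1$ and vertices of $S^+$ with degree at most $d$. A nonempty remainder would be $(a,d)$-dense, which the size of $S$ forbids. All edges are therefore deleted, and $z|S|\le(a-1)|S|+d|S^+|$. ∎

**Proposition 4.3.** *Let $\mathcal L$ be linear, and let $a,d\ge1$ be integers with $\binom{a+d}d>N$. If*

$$
m>d\rho(\mathcal L)+a-1+\log_2N,
$$

*then $\mathcal L_{X,Y}=\{0\}$ for some $X,Y\in\mathbb R^{N\times m}$.*

*Proof.* Suppose that $\mathcal L_{X,Y}\ne\{0\}$ for all $X,Y$. We construct a block with too many parameters.

**Step 1: the block.** The linear system defining $\mathcal L_{X,Y}$ has a nonzero solution over the field of rational functions in $(X,Y)$. Clearing denominators gives a nonzero polynomial map $B(X,Y)\in\mathcal L$ with

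$$
B(X,Y)X=0,\qquad B(X,Y)^\top Y=0.
$$

Let $\mathcal L'$ be the span of its values. Let $U$ be the span of their columns and $V$ the span of their rows. After transposing $\mathcal L$ if necessary, we may assume $\dim U\ge\dim V$.

Let $F$ be the real span of the rows of $B(X,Y)$, viewed as vector-valued polynomials. Let $G$ be the real span of its entries, viewed as scalar polynomials. The map $w\mapsto w^\top B(X,Y)$ has kernel $U^\perp$, so $\dim F=\dim U\le N$. In the same way, $\dim G=\dim\mathcal L'$. Since $\mathcal L'\subset U\otimes V$,

$$
\dim G\le\rho(\mathcal L)\dim F. \tag{4.1}
$$

**Step 2: lowest-order terms.** Fix a point $X^0=[x_1^0,\dots,x_m^0]$ and write $X=X^0+T$, where $T=[t_1,\dots,t_m]$. The *multidegree* of a monomial is the vector $\alpha\in\mathbb Z_{\ge0}^m$ of its degrees in the columns $t_1,\dots,t_m$. The variables $Y$ have multidegree zero. Order multidegrees by total degree and then lexicographically. This order is compatible with addition.

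Let $F_{\ge\alpha}$ consist of the elements of $F$ with no terms of multidegree less than $\alpha$. Let $F_\alpha$ be the space of their components of multidegree $\alpha$. Define $G_{\ge\alpha}$ and $G_\alpha$ likewise. Then

$$
\sum_\alpha\dim F_\alpha=\dim F,\qquad \sum_\alpha\dim G_\alpha=\dim G.
$$

Every $b\in F$ satisfies $b\cdot(x_j^0+t_j)=0$, so $b\cdot t_j=-b\cdot x_j^0\in G$. If $b\in F_{\ge\alpha}$ has component $b_\alpha$, then $b\cdot t_j$ lies in $G_{\ge\alpha+e_j}$ and has component $b_\alpha\cdot t_j$. When $\alpha_j=0$, the polynomial $b_\alpha$ does not involve $t_j$, so $b_\alpha\mapsto b_\alpha\cdot t_j$ is injective. Hence

$$
\dim G_{\alpha+e_j}\ge\dim F_\alpha\qquad\text{whenever }\alpha_j=0. \tag{4.2}
$$

**Step 3: a generic base point.** We choose $X^0$ so that

$$
F_\alpha\neq\{0\}\text{ and }\alpha_j>0\quad\Longrightarrow\quad F_{\alpha-e_j}\ne\{0\}. \tag{4.3}
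$$

The argument is the one behind the classical prolongation property of fundamental forms [7]. The space $F_{\ge\alpha}$ is the kernel of a linear map that depends polynomially on $X^0$, and only finitely many $\alpha$ matter. Choose $X^0$ at which all these maps have maximal rank. Their kernels then vary smoothly near $X^0$.

Take $b\in F_{\ge\alpha}$ with $b_\alpha\ne0$ and $\alpha_j>0$. There is a direction $W$, supported on column $j$, with $\partial_Wb_\alpha\ne0$. Extend $b$ to a smooth curve $b^{(s)}\in F$, with $b^{(0)}=b$, such that $b^{(s)}(X^0+sW+T,Y)$ has no terms of multidegree less than $\alpha$. Differentiating at $s=0$ shows that $\dot b+\partial_Wb$ has no such terms at the base point $X^0$, where $\dot b\in F$ is the derivative of the curve. The lowest component of $\partial_Wb$ is $\partial_Wb_\alpha$, of multidegree $\alpha-e_j$. The lowest component of $\dot b$ is therefore $-\partial_Wb_\alpha$, which proves (4.3).

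**Step 4: counting.** At most $N$ multidegrees have $F_\alpha\ne\{0\}$. If one of them has $k$ nonzero coordinates, then (4.3) produces at least $2^k$ of them. Each therefore has at least $m-\log_2N$ zero coordinates.

For $i\ge1$, let $S_i=\{\alpha:\dim F_\alpha\ge i\}$. By (4.2), every $\beta\in S_i^+$ has $\dim G_\beta\ge i$. Lemma 4.2 gives

$$
d\dim G\ge d\sum_i|S_i^+|\ge(m-\log_2N-a+1)\sum_i|S_i|=(m-\log_2N-a+1)\dim F.
$$

Since $\dim F\ge1$, this and (4.1) contradict the hypothesis on $m$. ∎

### 4.3. An upper bound for general families

**Proposition 4.4.** *If $\mathcal A$ is semialgebraic and $a,d\ge1$ are integers with $\binom{a+d}d>N$, then*

$$
\mathrm{QC}(\mathcal A)\le2\big(d\rho(\mathcal A)+a+\log_2N\big)+1.
$$

*Nonadaptive Gaussian inputs achieve this bound.*

*Proof.* Partition $\mathcal A$ into Nash manifolds. On each piece $M$, the set where $\rho(T_AM)>\rho(\mathcal A)$ is semialgebraic, and it has empty interior in $M$ by the definition of $\rho(\mathcal A)$. Remove its closure from $M$. By (S3), the removed sets have smaller dimension, and we repeat the construction on their union. This gives a finite partition into Nash manifolds $M$ with $\rho(T_AM)\le\rho(\mathcal A)$ at every point.

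Let $m=\lfloor d\rho(\mathcal A)+a+\log_2N\rfloor$, and query $AX$ and $A^\top Y$ for Gaussian $X,Y\in\mathbb R^{N\times m}$. Let $M$ be the piece containing $A$. By Proposition 4.3 and Corollary 2.2(b), $(T_AM)_{X,Y}=\{0\}$ with probability 1. Then $A$ is isolated among the matrices in $M$ that are consistent with the data.

For each piece, list the isolated consistent matrices. The combined list is finite by (S1), and it contains $A$. One more Gaussian query distinguishes its members with probability 1. ∎

### 4.4. Examples from symmetric tensors

A symmetric matrix is the matrix of first derivatives of a quadratic form. The hard examples come from raising the degree.

Let $d\ge2$. For a homogeneous polynomial $f$ of degree $d$ in $z_1,\dots,z_\nu$, let $A_f$ be the matrix whose columns are the coefficient vectors of $\partial_1f,\dots,\partial_\nu f$. It has $\nu$ columns and $R=\binom{\nu+d-2}{d-1}\ge\nu$ rows. Let $\mathcal P$ be the linear family of these matrices. Let $\mathcal P^s$ consist of all vertical stacks of $s$ members of $\mathcal P$, and set

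$$
r_0=\frac{\nu+d-1}{d}=\frac{\dim\mathcal P}{R}.
$$

**Lemma 4.5.**

*(a) If the columns of the matrices in a subspace $\mathcal L'\subset\mathcal P^s$ span a space of dimension $t$, then $\dim\mathcal L'\le r_0t$. In particular, $\rho(\mathcal P)=r_0$.*

*(b) If $1\le j\le\nu$, $X$ has at most $\nu-j$ columns, and $Y$ has $n$ columns, then $\dim(\mathcal P^s)_{X,Y}\ge s\binom{j+d-1}d-nj$.*

*(c) $\mathrm{QC}(\mathcal P)=\nu$.*

*Proof.* (a) Identify $\mathcal P^s$ with $s$-tuples of polynomials. Use the Fischer inner product, in which the monomials are orthogonal and $\|z^\alpha\|^2=\alpha!$. The adjoint of $\partial_i$ is multiplication by $z_i$. By Euler's identity, $\sum_iz_i\partial_i=d$ in degree $d$, and $\sum_i\partial_iz_i=\nu+d-1$ in degree $d-1$. Let $(f_k)$ and $(g_l)$ be orthonormal bases of $\mathcal L'$ and of its column span. By Bessel's inequality,

$$
d\dim\mathcal L'=\sum_{i,k}\|\partial_if_k\|^2=\sum_{i,k,l}\langle f_k,z_ig_l\rangle^2\le\sum_{i,l}\|z_ig_l\|^2=(\nu+d-1)t.
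$$

(b) Choose a $j$-dimensional subspace $W\subset\mathbb R^\nu$ orthogonal to the columns of $X$. The tuples that depend only on the projection of $z$ onto $W$ form a space of dimension $s\binom{j+d-1}d$. Their matrices have all rows in $W$. They annihilate $X$, and each column of $Y$ imposes at most $j$ conditions on them.

(c) Reading the columns takes $\nu$ queries. For $d=2$, the lower bound is Lemma 2.3(a). For $d\ge3$ and $m+n<\nu$, apply (b) with $j=n+1$:

$$
\dim\mathcal P_{X,Y}\ge\binom{j+2}3-j(j-1)=\frac{j(j^2-3j+8)}6>0.
$$

Corollary 2.2(b) completes the proof. ∎

**Example 4.1.** Take $\nu=d+1$ and $N=R=\binom{2d-1}{d-1}\le4^d$. The family $\mathcal P$ has $2N$ parameters, and no block has more than two parameters per row. Nevertheless, it needs $d+1>\frac12\log_2N$ queries.

The query complexity of $\mathcal P$ is about $d$ times its block count when $\nu\gg d$. To gain another factor of two, we combine such a family with a transposed one. The two parts must be dense at different scales, so that their block counts do not add.

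**Lemma 4.6.** *Fix $d\ge2$ and $0<\varepsilon<1$. For all large $\nu$, there is a linear family $\mathcal L$ of matrices of order $O(\nu^{d-1})$ with*

$$
\rho(\mathcal L)\le(1/d+\varepsilon)\nu+2,\qquad\mathrm{QC}(\mathcal L)\ge2(1-\varepsilon)\nu-2.
$$

*Proof.* All implied constants depend only on $d$ and $\varepsilon$. Let $j=\lceil\varepsilon\nu\rceil$ and $J=\binom{j+d-1}d=\Theta(\nu^d)$. Choose a constant $s_2$ with $s_2J>2\nu^2$, and set

$$
\mathcal L_2=\mathcal P^{s_2},\qquad t_0=\Big\lceil\frac{\dim\mathcal L_2}{\varepsilon\nu}\Big\rceil=\Theta(\nu^{d-1}),\qquad c=2\nu t_0=\Theta(\nu^d).
$$

Choose a constant $s_1$ with $s_1J>c+2\nu^2$. For large $\nu$, we have $s_1R<\nu t_0$.

For $1\le t\le t_0$, consider the $t$-dimensional subspaces of $\mathcal P^{s_1}$ whose columns span at most $t$ dimensions. Choosing first the column span and then the subspace shows that they form a semialgebraic set of dimension at most $ts_1R+t^2\nu<tc$. The linear maps $\Phi:\mathcal P^{s_1}\to\mathbb R^c$ that vanish on a given $t$-dimensional subspace have codimension $tc$. Hence some $\Phi$ vanishes on none of these subspaces, for any $t\le t_0$. Let $\mathcal L_1=\ker\Phi$ and

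$$
\mathcal L=\left\{\begin{bmatrix}A_1&0\\0&A_2^\top\end{bmatrix}:A_1\in\mathcal L_1,\ A_2\in\mathcal L_2\right\}.
$$

To bound the block count, let $\mathcal L'=\mathcal L\cap(U\otimes V)$ with $\dim U=\dim V=t$. The projections of $\mathcal L'$ to $\mathcal L_1$ and to $\mathcal L_2$ each have a column span of dimension at most $t$. By Lemma 4.5(a), each has dimension at most $r_0t$. If $t\le t_0$, the first has dimension less than $t$, by the choice of $\Phi$. If $t>t_0$, the second has dimension at most $\dim\mathcal L_2\le\varepsilon\nu t$. Thus

$$
\rho(\mathcal L)\le r_0+\varepsilon\nu+1\le(1/d+\varepsilon)\nu+2.
$$

To bound the query complexity, suppose that $m+n\le2(\nu-j)$. If $m\le\nu-j$, then by Lemma 4.5(b) the queries annihilate a subspace of $\mathcal L_1$ of dimension at least $s_1J-2\nu^2-c>0$. Otherwise $n\le\nu-j$, and they annihilate a subspace of the second block of dimension at least $s_2J-2\nu^2>0$. By Corollary 2.2(b), $\mathrm{QC}(\mathcal L)>2(\nu-j)$. ∎

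### 4.5. The worst case for a given block count

Let $\mathrm{QC}_{\max}(N,r)$ be the largest query complexity of a semialgebraic family $\mathcal A\subset\mathbb R^{N\times N}$ with $\rho(\mathcal A)\le r$.

**Theorem 4.7.**

*(a) For all integers $2\le r\le N$,*

$$
\frac1{10}\,\frac{r\log N}{\log r}\le\mathrm{QC}_{\max}(N,r)\le10\,\frac{r\log N}{\log r}.
$$

*(b) If $0<\gamma<1$ and $1/\gamma$ is not an integer, then*

$$
\lim_{N\to\infty}\frac{\mathrm{QC}_{\max}(N,N^\gamma)}{N^\gamma}=2\lceil1/\gamma\rceil.
$$

*Both statements also hold when the maximum is restricted to linear families.*

*Proof.* (a) Write $\lambda=\log N/\log r\ge1$, with natural logarithms. For the upper bound, take $d=\lfloor\lambda\rfloor+1\le2\lambda$ and $a=(r-1)d$. Then $\binom{a+d}d\ge r^d>N$, and Proposition 4.4 gives

$$
\mathrm{QC}(\mathcal A)\le4rd+2\log_2N\le8r\lambda+2\lambda\log_2r\le10r\lambda.
$$

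For the lower bound, let $d=\lfloor\log N/\log(er)\rfloor$, and note that $\log(er)\le\frac52\log r$. If $d\ge2$, take $\mathcal P$ with $\nu=(r-1)d+1$. Then $R=\binom{rd-1}{d-1}\le(er)^d\le N$ and $\rho(\mathcal P)=r$. Since $d\ge\lambda/5$, we have $\mathrm{QC}(\mathcal P)=\nu\ge rd/2\ge r\lambda/10$. If $d\le1$, then $\lambda<5$, and the family of all $r\times r$ matrices has $\rho=\mathrm{QC}=r\ge r\lambda/5$.

(b) Let $r=N^\gamma$ and $d=\lceil1/\gamma\rceil\ge2$, so that $1/d<\gamma<1/(d-1)$. Take $a=\lceil(d!\,N)^{1/d}\rceil=o(r)$. Then $\binom{a+d}d>a^d/d!\ge N$, and Proposition 4.4 gives the upper bound $(2d+o(1))r$.

For the lower bound, fix $\varepsilon$ and apply Lemma 4.6 with $\nu=\lfloor(r-2)/(1/d+\varepsilon)\rfloor$. Its matrices have order $O(r^{d-1})=o(N)$, and its block count is at most $r$. Hence

$$
\liminf_{N\to\infty}\frac{\mathrm{QC}_{\max}(N,r)}r\ge\frac{2(1-\varepsilon)}{1/d+\varepsilon}.
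$$

Letting $\varepsilon\to0$ proves (b). All the examples used are linear. ∎

## 5. Conclusion

The dimension of a linear or semialgebraic family confines its query complexity to an interval, and we have found that interval exactly. The symmetric and orthogonal examples of [9] lie at its upper end. Counting parameters block by block leaves a gap of order $\log N/\log r$, which symmetric tensors show to be unavoidable.

Several questions remain. The extremal families are not unique, since the upper triangular matrices also attain the bound in Theorem 3.3(a), and it would be interesting to classify them. Theorem 4.7(b) leaves open the constant when $1/\gamma$ is an integer. Finally, Algorithm 3.1 relies on cell decomposition, and we make no claim about its running time or numerical stability. For which nonlinear families can its query count be matched by a fast and stable method?
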